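# Exact agnostic sample compression of near-quadratic size for the absolute error

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact agnostic compression scheme keeps a few examples of an arbitrary sample and recovers from them a predictor whose empirical risk is at most that of every model in a given class. We prove that every class of pseudo-dimension $d$ has such a scheme of size $O(d^2\log^3 d)$, for the absolute error and for the maximal error. This settles the polynomial form of an open problem of Attias, Hanneke, Kontorovich and Sadigurschi. The size is within one logarithmic factor of the bound of Cai et al. for binary classes, which are a special case.

**Keywords.** Sample compression, regression, pseudo-dimension

**Résumé.** Toute classe de pseudo-dimension $d$ admet un schéma de compression agnostique exact de taille $O(d^2\log^3 d)$, pour l'erreur absolue comme pour l'erreur maximale.

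## 1 Introduction

Let $\mathcal X$ be a set and let $F\subseteq[0,1]^{\mathcal X}$ be a nonempty class of models. An *example* is a pair $z=(x,y)\in\mathcal X\times[0,1]$, and we write $g(z)$ for $g(x)$. On a sample $D=((x_i,y_i))_{i\le N}$, in which a point may occur with several labels, a predictor $g$ has the empirical risks
$$L_1(g)=\sum_{i=1}^N w_i\,|g(x_i)-y_i|,\qquad L_\infty(g)=\max_{i\le N}|g(x_i)-y_i| .$$
The weights $w_i\ge0$ are arbitrary, and $w_i=1/N$ gives the mean absolute error. The *pseudo-dimension* of $F$ is the VC-dimension of the sets $\{(x,t):f(x)>t\}$, $f\in F$.

A *message* for $D$ is an unordered set of examples of $D$ together with a bit string. Its *size* is the number of examples plus the number of bits. A *decoder* maps messages to functions $\mathcal X\to[0,1]$. It may depend on $F$, but not on $D$, $N$ or the weights. It is an *exact agnostic compression scheme* of size $k$ for the risk $L$ if every sample has a message of size at most $k$ whose decoding $h$ satisfies
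$$L(h)\le\inf_{f\in F}L(f).\tag{1}$$
The function $h$ need not belong to $F$.

Attias, Hanneke, Kontorovich and Sadigurschi [2] ask whether, for $L_1$, every class has such a scheme of size equal to its pseudo-dimension $d$. The question is raised again in [3] with size $O(d)$. Both forms contain the sample compression conjecture for binary classes, which we do not resolve. We prove that a size polynomial in $d$, and in fact nearly quadratic, always suffices.

Throughout, $d\ge1$, $\log d$ stands for $\ln(2d)$, and $O(\cdot)$ hides universal constants. As usual for this problem, no computability or measurability is required of the decoder.

## 2 Resolution by rescaling

We first replace $F$ by its closure in the compact space $[0,1]^{\mathcal X}$. The infimum in (1) is unchanged. So is the pseudo-dimension, because shattering can always be witnessed by finitely many strict inequalities. The infimum of $L_1$ is now attained by some $f\in F$.

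For a point $x$ of the sample, let $a_x$ be the largest label at $x$ that is at most $f(x)$, or $0$ if there is none. Let $b_x$ be the smallest label at $x$ that is at least $f(x)$, or $1$ if there is none. On $[a_x,b_x]$, the contribution of $x$ to $L_1$ is an affine function of the prediction.

The first task is to transmit two functions $g^-,g^+$ such that, at every sample point,
$$a_x\le g^-(x)\le f(x)\le g^+(x)\le b_x.\tag{2}$$
The decoder can then rescale each $c\in F$ into
$$u_c(x)=\frac{c(x)-g^-(x)}{g^+(x)-g^-(x)}\quad\text{clipped to }[0,1],\tag{3}$$
with $u_c(x)=0$ where $g^+(x)\le g^-(x)$. At each $x$ this is a nondecreasing function of $c(x)$, so it creates no new shattered set. The class $U=\{u_c:c\in F\}$ therefore has pseudo-dimension at most $d$. The same invariance is observed in [8] for the factor $1/|y|$.

For $u:\mathcal X\to[0,1]$, the risk of $g^-+u\,(g^+-g^-)$ is a constant plus a linear form $\sum_x\alpha_xu(x)$ over the sample points. For $u=u_f$ it equals $L_1(f)$. The second task is thus to transmit a function $\beta:\mathcal X\to\{0,1\}$ with
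$$\sum_x\alpha_x\beta(x)\le\sum_x\alpha_xu_f(x).\tag{4}$$
The predictor $h=g^-+\beta\,(g^+-g^-)$ then satisfies (1).

Messages are combined as follows. Fix a linear order on the examples. In a message with $K$ examples, a subset of them is specified by $K$ bits, and an ordered list of length $n$, with repetitions, by $O(n\log K)$ bits. A point $x$ is specified by any example at $x$. A bounded number of messages can be merged at the cost of a constant factor in their total size.

## 3 Theoretical analysis

Our result is the following.

**Theorem 1.** *Every class $F\subseteq[0,1]^{\mathcal X}$ of pseudo-dimension at most $d$ has exact agnostic compression schemes of size $O(d^2\log^3d)$ for $L_1$ and for $L_\infty$.*

Exact schemes for these two risks were obtained in [2] for linear models. For the $\ell_p$ losses with $1<p<\infty$, no bounded exact scheme exists even for constant models [2, 7]. Theorem 1 thus covers every $p$ for which such a statement can hold.

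For general classes, the schemes of [2, 3] satisfy (1) only up to an additive $\varepsilon>0$ fixed in advance. For binary classes, Moran and Yehudayoff [12] obtained size $2^{O(d)}$, and Cai et al. [5] size $O(d^2\log^2d)$. These binary results do not apply directly to the optimal model $f$. Its values are real numbers that do not occur in the sample and cannot be written with boundedly many bits.

The proof has three parts. We first show how to compress a predictor that must pass through intervals whose endpoints the decoder never sees (Sections 3.2 and 3.3). We then use lotteries over models to deduce (2) (Section 3.4). Finally, we obtain (4) from the binary digits of $u_f$ (Section 3.5).

### 3.1 Pseudo-dimension

Let $G$ have pseudo-dimension at most $d$, and fix $n$ pairs $(x_i,\theta_i)$. Then
$$\#\big\{(\operatorname{sign}(g(x_i)-\theta_i))_{i\le n}:g\in G\big\}\le\sum_{i\le d}\binom{2n}{i}\le(2n+1)^d,\tag{5}$$
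where signs take values in $\{-1,0,1\}$. To see this, keep one function for each pattern. On this finite family, each sign is determined by the strict comparisons with $\theta_i$ and with a slightly smaller threshold, so Sauer's lemma applies.

Consider a family of sets indexed by pairs of functions of $G$, in which the membership of each element is determined by the signs of the two functions at two thresholds attached to that element. By (5), it has at most $(4en/d)^{2d}$ traces on $n\ge d$ elements. Its VC-dimension is therefore $O(d)$. In particular, $\{\max(g,g'):g,g'\in G\}$ has pseudo-dimension $O(d)$.

Besides the minimax theorem, linear programming duality and Kakutani's fixed point theorem, we use four published results.

- **Uniform convergence** [9]. For a family of VC-dimension at most $v$, the expected largest difference between probability and empirical frequency on $m$ independent draws is $O(\sqrt{v/m})$.
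- **Nets** [4]. For such a family, any distribution and $0<\varepsilon\le1/2$, some set of $O((v/\varepsilon)\ln(1/\varepsilon))$ points meets every member of probability at least $\varepsilon$.
- **The DKW inequality** [11]. The empirical distribution function of $m$ independent real draws is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2m\varepsilon^2}$.
- **Binary compression** [5, Theorem 1.1]. Every binary class of VC-dimension at most $d$ has a decoder that recovers all labels of any finite realizable sample from at most $k$ of its labelled examples and at most $k$ bits, where $k=O(d^2\log^2d)$.

### 3.2 Covering of product events

We will need many real thresholds, each computed from $m=O(d)$ examples. The next lemma lets them share almost all of their examples. It is a product-space relative of the spread lemma [1], and its proof uses rejection sampling in the manner of [10].

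**Lemma 2.** *Let $P$ be a distribution on a finite set $S$, let $m\ge2$, and let $A_1,\dots,A_n\subseteq S^m$ each have $P^m$-probability at least $1/J$. There is a set $Z\subseteq S$ such that $Z^m$ meets every $A_j$ and*
$$|Z|\le m\lceil4\ln m\rceil+n(2\ln J+1).$$

*Proof.* Put $q=\lceil4\ln m\rceil$ and draw independent lists $V_1,\dots,V_m\sim P^q$, shared by all the events. Fix one event $A$. We generate $T\sim P^m(\cdot\mid A)$ one coordinate at a time, using $V_i$ for coordinate $i$.

Given the previous coordinates, let $\rho$ be the density with respect to $P$ of the required law of $T_i$. Put $a=\mathbb E_P\min(\rho,2)\in(0,1]$.

- With probability $1-a$, draw $T_i$ afresh with density proportional to $(\rho-2)_+$.
- Otherwise scan $V_i$, accepting each entry $z$ with probability $\min(\rho(z),2)/2$, and take the first accepted entry. If none is accepted, draw $T_i$ afresh with density proportional to $\min(\rho,2)$.

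Since $V_i$ is independent of the previous coordinates, $T_i$ has the required law. The probability of a fresh draw is
$$(1-a)+a(1-a/2)^q\le2(1-a)+e^{-q/4},$$
as one sees by treating $a\ge1/2$ and $a<1/2$ separately.

For all $\rho\ge0$ we have $(\rho-2)_+\le\rho\ln\rho-\rho+1$. Hence $1-a=\mathbb E_P(\rho-2)_+\le\mathbb E_P[\rho\ln\rho]$. By the chain rule for relative entropy, the expectations of these last quantities sum over $i$ to $\ln(1/P^m(A))\le\ln J$.

Each event therefore needs at most $2\ln J+1$ fresh draws in expectation. Choose an outcome of positive probability in which the total over the $n$ events is at most $n(2\ln J+1)$. Let $Z$ consist of the shared lists and the fresh draws. ∎

### 3.3 Hidden intervals

Let $G\subseteq[0,1]^{\mathcal X}$ have pseudo-dimension at most $d$. Put $m=C_0d$, where $C_0\ge3000$ is a sufficiently large universal integer.

A *rule* assigns to every $m$-tuple $T$ of examples $m$ functions $g_{T,1},\dots,g_{T,m}\in G$. Let $S$ be a finite nonempty set of examples, and let $(I_z)_{z\in S}$ be closed subintervals of $[0,1]$. The rule *fits* these intervals if, for every $T=(z_1,\dots,z_m)\in S^m$,
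$$\frac1{m^2}\,\#\{(i,l):g_{T,l}(z_i)\in I_{z_i}\}\ge\frac58 .\tag{6}$$

**Proposition 3.** *For every rule there is a decoder with the following property. Whenever the rule fits $(I_z)_{z\in S}$, some message for $S$ of size $O(d^2\log^3d)$ decodes to a function $h$ with $h(z)\in I_z$ for all $z\in S$.*

The decoder does not know the intervals, even at the examples it receives.

The pool of first representatives, the game within cells, the entropy count and the final multiplicative update below are those of Cai et al. [5]. Their argument partitions the class by its labels, which here would require the hidden endpoints. Steps 1 and 2 replace the endpoints by scores and by thresholds that Lemma 2 makes cheap to transmit. We give the whole argument.

*Proof.* Fix a well-ordering $\prec$ of $G$. A *cut* is a pair $(z,g_{T,l})$ with $z\in S$ and $T\in S^m$. It is *available from* $Z\subseteq S$ if $z\in Z$ and $T\in Z^m$. A cut $(z,g)$ *separates* $c,c'\in G$ if
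$$\operatorname{sign}(c(z)-g(z))\ne\operatorname{sign}(c'(z)-g(z)).$$
Equivalently, $c(z)\ne c'(z)$ and $g(z)$ lies in the closed interval between these two values.

Let $\operatorname{Pool}(Z)$ contain the $\prec$-first function of each sign pattern on the cuts available from $Z$. It is determined by $Z$ alone, and (5) gives
$$\ln|\operatorname{Pool}(Z)|\le d\ln\big(2m|Z|^{m+1}+1\big).\tag{7}$$
We work in the finite set $C=\operatorname{Pool}(S)$.

Put $\eta=1/100$. Let $R$ be the least positive integer with
$$R\eta/4>d\ln(16R^2/\eta^2+1),\tag{8}$$
and put $\delta=\eta^2/R$ and $J=16/\delta$. Then $R$, $1/\delta$ and $J$ are integers of size $O(d\log d)$.

**Step 1: a reference distribution.** For a distribution $P$ on $S$, let $e_z(P)$ be the probability that $g_{T,l}(z)\in I_z$, where $T\sim P^m$ and $l$ is uniform. The sets $\{z:g(z)\in I_z\}$, $g\in G$, have VC-dimension $O(d)$. For $C_0$ large enough, uniform convergence and (6) give
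$$\sum_zP(z)e_z(P)\ge\tfrac58-\tfrac1{40}=\tfrac35\quad\text{for every }P.$$
The functions $e_z$ are continuous. By Kakutani's theorem, some $P$ is supported on the minimizers of $z\mapsto e_z(P)$. Fix this $P$, and let $\pi$ be the law of $g=g_{T,l}$. Then
$$\pi(g(z)\in I_z)\ge3/5\quad\text{for every }z\in S.$$

**Step 2: scores and tests.** For $c\in G$ and $z\in S$, define the score
$$s_z(c)=\min\big\{\eta,\ \pi(g(z)\in I_z,\ g(z)\le c(z)),\ \pi(g(z)\in I_z,\ g(z)\ge c(z))\big\}.$$
Let $\Delta_z(c,c')$ be the probability, for $g\sim\pi$, that $(z,g)$ separates $c$ and $c'$. We have
$$s_z(c)\le\eta\,\mathbf 1\{c(z)\in I_z\},\qquad|s_z(c)-s_z(c')|\le\Delta_z(c,c'),\qquad\mathbb E_{c\sim\pi}s_z(c)\ge\sigma:=\eta\big(\tfrac35-2\eta\big).\tag{9}$$
The first inequality holds because $I_z$ is an interval. The second holds for each term of the minimum. For the third, consider the functions $c$ with $c(z)\in I_z$. Those whose second term is below $\eta$ have total $\pi$-mass below $\eta$, and likewise for the third term.

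By the second inequality, scores depend only on the sign pattern on all cuts. Moving each atom of $\pi$ to the first function with its pattern gives a distribution $\mu_0$ on $C$ with $\mathbb E_{\mu_0}s_z\ge\sigma$ for all $z$.

For $1\le j\le J$, let $\theta_{z,j}=\min\{v:\pi(g(z)\le v)\ge j/J\}$. A *test* is a pair $(z,j)$ with $1\le j<J$. Its *window* is $[\theta_{z,j},\theta_{z,j+1}]$, which contains $g(z)$ with $\pi$-probability at least $1/J$.

The test *splits* $c$ and $c'$ if $c(z)\neq c'(z)$ and the window lies in the closed interval between these values. A *realization* of the test is a cut $(z,g)$ with $g(z)$ in the window. Any realization separates every pair that the test splits. Tests have three properties.

**(a)** For fixed $z$ and uniform $j$, the test splits $c$ and $c'$ with probability at least $\Delta_z(c,c')-2/J$. Indeed, suppose $c(z)<c'(z)$. Then $\theta_{z,j}\in[c(z),c'(z)]$ exactly when
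$$\pi(g(z)<c(z))<j/J\le\pi(g(z)\le c'(z)).$$
This holds for at least $J\Delta_z(c,c')-1$ consecutive indices $j$, so at least $J\Delta_z(c,c')-2$ windows lie in the interval.

**(b)** The sets $\{\text{tests splitting }c\text{ and }c'\}$ have VC-dimension $O(d)$. This follows from Section 3.1, since splitting means that the signs of $c$ and $c'$ differ at both endpoints of the window.

**(c)** Any $n$ tests have realizations that are all available from a set of $O((d+n)\log d)$ examples. For each test, the event that some $g_{T,l}(z)$ lies in its window has $P^m$-probability at least $1/J$. Apply Lemma 2 to these events and add the $n$ examples $z$.

**Step 3: one round.** At the start of round $t=0,1,\dots$, we have at most $8t/\delta$ selected cuts, the partition $\Pi_t$ of $C$ by sign patterns on them, and a distribution $\mu_t$ on $C$. They satisfy
$$\mathbb E_{\mu_t}s_z\ge\sigma-t\delta\quad\text{for all }z,\qquad H(\Pi_t,\mu_t)\ge t\eta/4,\tag{10}$$
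where $H$ is the entropy of the cell masses. This holds for $t=0$ with no cuts.

Let $\mathcal K$ be the polytope of distributions $\nu$ on $C$ that have the same cell masses as $\mu_t$ and satisfy $\mathbb E_\nu s_z\ge\sigma-(t+1)\delta$ for all $z$. It contains $\mu_t$. Summing over cells $E$ of positive mass, define
$$\Phi(\nu,\nu')=\sum_{E}\frac1{\mu_t(E)}\sum_{c,c'\in E}\nu(c)\nu'(c')\big(\mathbf 1\{c\prec c'\}-\mathbf 1\{c'\prec c\}\big).$$
This form is bilinear and antisymmetric. By the minimax theorem, some $\mu\in\mathcal K$ satisfies $\Phi(\nu,\mu)\le0$ for all $\nu\in\mathcal K$.

Write $\mu_E=\mu(\cdot\mid E)$, and for $c\in E$ put
$$r(c)=\mu_E\{c':c\prec c'\}-\mu_E\{c':c'\prec c\}\in[-1,1].$$
Then $\Phi(\nu,\mu)=\mathbb E_\nu r$, so $\mu$ maximizes $\mathbb E_\nu r$ over $\mathcal K$, with value $0$.

Linear programming duality gives multipliers $\lambda_z\ge0$, zero on the constraints that are slack at $\mu$, such that $\mu$ maximizes $\mathbb E_\nu[r+\sum_z\lambda_zs_z]$ among all distributions with the prescribed cell masses. Put $\Lambda=\sum_z\lambda_z$. Comparing $\mu$ with $\mu_t$ gives
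$$-1+\Lambda(\sigma-t\delta)\le\Lambda(\sigma-(t+1)\delta),$$
so $\Lambda\le1/\delta$. Also, every $c$ in the support of $\mu$ maximizes $r+\sum_z\lambda_zs_z$ within its cell.

Call $(c',c)$ a *distant pair* if $c'\prec c$ lie in the same cell $E$, $\mu(c)>0$, and the order interval $[c',c]$ has $\mu_E$-mass at least $1/4$. For such a pair, (9) gives
$$\sum_z\lambda_z\Delta_z(c,c')\ge\sum_z\lambda_z\big(s_z(c)-s_z(c')\big)\ge r(c')-r(c)\ge\mu_E([c',c])\ge\tfrac14 .$$
Draw a random test with $z\sim\lambda/\Lambda$ and $j$ uniform. If $\Lambda=0$ there are no distant pairs, and any law for $z$ will do. By (a),
$$\text{each distant pair is split with probability at least }\delta/4-2/J=\delta/8.\tag{11}$$

Call $c\in E$ *heavy* if $\mu_E(c)\ge1/4$, and *light* otherwise. There are two cases.

*Case 1: the light functions have $\mu$-mass greater than $\eta$.* Draw $c\sim\mu$, and then $c'\sim\mu_E$ from the cell $E$ of $c$. Suppose $c$ is light. The functions $c'$ for which the order interval between $c$ and $c'$ has $\mu_E$-mass below $1/4$ include $c$ itself. They have mass below $1/4$ on each side of $c$. Hence $c$ and $c'$ form a distant pair, in one order or the other, with probability at least $\eta/2$.

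By (11), $8/\delta$ independent tests split a given distant pair with probability at least $1-e^{-1}>1/2$. Some choice of $8/\delta$ tests therefore splits $c$ and $c'$ with probability at least $\eta/4$. Add realizations of these tests, chosen by (c), to the selected cuts, and set $\mu_{t+1}=\mu$.

Let $E'(c)$ be the new cell of $c$. The old cell masses are unchanged, so the entropy increases by
$$\mathbb E_{c\sim\mu}\big[-\ln\mu_E(E'(c))\big]\ge\mathbb E_{c\sim\mu}\big[1-\mu_E(E'(c))\big]\ge\eta/4 .$$
Thus (10) holds for $t+1$, and we continue.

*Case 2: the light functions have $\mu$-mass at most $\eta$.* By (b), (11) and the net theorem, some set of $O((d/\delta)\ln(1/\delta))=O(d^2\log^2d)$ tests splits every distant pair. Add realizations of them, chosen by (c), and stop.

**Step 4: the final pool.** After $R$ occurrences of Case 1 there would be at most $8R^2/\eta^2$ selected cuts. By (5) and (10), this would give $R\eta/4\le d\ln(16R^2/\eta^2+1)$, contradicting (8). So Case 2 occurs in a round $t<R$.

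By (c), all selected cuts are available from a set $Z\subseteq S$ with
$$|Z|\le R\cdot O(d\log^2d)+O(d^2\log^3d)=O(d^2\log^3d).$$
By (7), $\ln|\operatorname{Pool}(Z)|=O(d^2\log d)$.

Let $c$ be heavy in the last round, and let $c'\prec c$ belong to $C$. Either $c'$ lies in another cell of $\Pi_t$, or $(c',c)$ is a distant pair. In both cases a selected cut separates them. The same holds for any earlier function of $G$, because the first function with its pattern on all cuts belongs to $C$ and also precedes $c$. Hence $c\in\operatorname{Pool}(Z)$.

For each $z$ we have $\mathbb E_\mu s_z\ge\sigma-R\delta=\eta(3/5-3\eta)$. By (9), $\mu(c(z)\in I_z)\ge3/5-3\eta$. Conditioning $\mu$ on the heavy functions gives a distribution $\bar\mu$ on $\operatorname{Pool}(Z)$ with
$$\bar\mu(c(z)\in I_z)\ge3/5-4\eta=0.56\quad\text{for all }z\in S.\tag{12}$$

**Step 5: the vote.** Give weight $1$ to each member of $\operatorname{Pool}(Z)$, and let $\nu$ denote the current normalized weights. As long as some $z\in S$ has $\nu(c(z)\in I_z)\le1/2$, transmit $z$ and the two integers
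$$k_-=\lfloor100\,\nu(c(z)<\min I_z)\rfloor,\qquad k_+=\lfloor100\,\nu(c(z)>\max I_z)\rfloor .$$
From these the decoder forms the set
$$B=\big\{c\in\operatorname{Pool}(Z):\ \nu\{c':c'(z)<c(z)\}\ge\tfrac{k_-}{100},\ \ \nu\{c':c'(z)>c(z)\}\ge\tfrac{k_+}{100}\big\}$$
and multiplies the weights in $B$ by $1.01$.

The set $B$ contains every $c$ of the pool with $c(z)\in I_z$. Considering its members with the smallest and largest value at $z$ shows that $\nu(B)\le1-(k_-+k_+)/100\le0.52$.

After $n$ updates the total weight is therefore at most $|\operatorname{Pool}(Z)|\,e^{0.0052n}$. By (12), some member has been updated at least $0.56n$ times, so its weight is at least $1.01^{0.56n}\ge e^{0.0055n}$. It follows that the process stops after $n=O(d^2\log d)$ updates.

At that point $\nu(c(z)\in I_z)>1/2$ for all $z\in S$. The pointwise lower median $h$ of $\nu$ then satisfies $h(z)\in I_z$. The message consists of $Z$ and the list of updates, and has size $O(d^2\log^3d)$. ∎

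### 3.4 Stable lotteries

To obtain $g^+$ we need a rule that tends to predict above $f$ while seeing only upper bounds on $f$. We treat the examples as voters who prefer larger values. The minimax step below is the argument for the existence of stable lotteries in committee selection [6].

**Proposition 4.** *Let $F\subseteq[0,1]^{\mathcal X}$ be closed and of pseudo-dimension at most $d$. There is a decoder with the following property. For every $f\in F$ and every finite nonempty set $S$ of examples $(x,b)$ with $f(x)\le b$, some message for $S$ of size $O(d^2\log^3d)$ decodes to a function $g^+$ with $f(x)\le g^+(x)\le b$ for all $(x,b)\in S$.*

*Proof.* Let $G=\{\max(c,c'):c,c'\in F\}$, which has pseudo-dimension $O(d)$. Let $m$ be the corresponding tuple length in Section 3.3. For $T=((x_i,b_i))_{i\le m}$, the sets
$$K=\{(c(x_i))_{i\le m}:c\in F,\ c(x_i)\le b_i\text{ for all }i\},\qquad K_2=\{\max(v,v'):v,v'\in K\}$$
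are compact in $[0,1]^m$. If $K$ is empty, define the rule arbitrarily at $T$. Otherwise we claim that some Borel probability measure $\tau$ on $K_2$ satisfies
$$\frac1m\sum_{i=1}^m\tau\{u:u_i\ge v_i\}\ge\frac23\quad\text{for all }v\in K.\tag{13}$$

Let $K'\subseteq K$ be finite. If $v,v',v''$ are independent draws from any distribution on $K'$, then $v_i>\max(v_i',v_i'')$ has probability at most $1/3$, by symmetry. The minimax theorem thus gives a measure satisfying (13) for all $v\in K'$.

For each $v$, the measures satisfying the inequality in (13) form a weakly closed set, because $\{u:u_i\ge v_i\}$ is closed. The probability measures on $K_2$ are weakly compact, so the finite intersection property proves the claim.

Draw $m$ vectors independently from $\tau$. Since $m\ge3000$, we have $2m\,e^{-2m/24^2}<1$. By the DKW inequality, there is an outcome in which all $m$ empirical marginal distribution functions are uniformly within $1/24$ of the true ones. Choose $g_{T,1},\dots,g_{T,m}\in G$ taking these vectors of values. This defines a rule that depends only on $F$ and $T$.

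Now let $f$ and $S$ be as in the statement, and put $I_{(x,b)}=[f(x),b]$. For $T\in S^m$, every $g_{T,l}(x_i)$ is at most $b_i$, and $(f(x_i))_i\in K$. By (13), the fraction in (6) is at least $2/3-1/24=5/8$. The rule fits these intervals, and Proposition 3 applies. ∎

### 3.5 Binary digits

A function with values in $[0,1]$ is a convex combination of its binary digits, so some digit of $u_f$ satisfies (4). However, describing the $j$-th digit takes a number of bits that grows with $j$. We show that each digit is of one of two kinds. Either the sample is varied enough to encode these bits in a few points, or the digit is constant on a few blocks that are easy to describe.

Let $k=O(d^2\log^2d)$, with $k\ge1$, be the bound for binary compression in Section 3.1.

**Proposition 5.** *Let $U\subseteq[0,1]^{\mathcal X}$ have pseudo-dimension at most $d$. There is a decoder with the following property. For every finite nonempty $X\subseteq\mathcal X$, every $u\in U$ and every $\alpha\in\mathbb R^X$, some ordered list of $O(k)$ points of $X$ with $O(k)$ bits decodes to a function $\beta:\mathcal X\to\{0,1\}$ such that $\langle\alpha,\beta\rangle\le\langle\alpha,u\rangle$. Here $\langle\alpha,u\rangle=\sum_{x\in X}\alpha_xu(x)$.*

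*Proof.* Let $\beta_j(x)$ be the parity of $\#\{i:1\le i<2^j,\ u(x)\ge i2^{-j}\}$. Then $u=\sum_{j\ge1}2^{-j}\beta_j$, including where $u=1$.

**Describing one digit.** The binary class $\{(x,t)\mapsto\mathbf 1\{u'(x)\ge t\}:u'\in U\}$ has VC-dimension at most $d$. As in [3], apply binary compression to the labels given by $u$ on the grid $X\times\{i2^{-j}:1\le i<2^j\}$.

This determines $\beta_j$ on $X$ from a list $\xi_j\in X^k$, padded if necessary, and a bit string. The string contains a leading $1$, then $j$ and the number of retained examples in unary, their grid indices and labels, and the side bits. Its length is at most $8kj$.

Read such strings as integers, and decode invalid ones as the zero function. We obtain a family of functions $\varphi_{\xi,n}:\mathcal X\to\{0,1\}$, indexed by $\xi\in\mathcal X^k$ and $n\ge1$ and depending only on $U$, such that
$$\beta_j=\varphi_{\xi_j,n_j}\text{ on }X\quad\text{for some }n_j\le M_j:=2^{8kj}.$$

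**Blocks.** Given $\xi$, the *signature* of $x$ is the infinite word $(\varphi_{\xi,n}(x))_{n\ge1}$. Partition $X$ into *$j$-blocks* according to the first $M_j$ letters of the signature for $\xi_j$. Let $N_j$ be the number of blocks. The digit $\beta_j$ is constant on each of them.

Each $j$-block can be described by $k+2$ points and one bit, without transmitting $j$. This is trivial if $N_j=1$. Otherwise take $x_0$ in the block. Among the points of $X$ outside the block, take $x_1$ whose signature has the longest common prefix with that of $x_0$, and let $\ell<M_j$ be the length of this prefix. The points of $\mathcal X$ whose signature agrees with that of $x_0$ on the first $\ell+1$ letters form a set determined by $(\xi_j,x_0,x_1)$. Its intersection with $X$ is the block.

**Encoding integers by points.** Put $\ell_0=64k+1$ and $\omega_j=\lceil2^{j/2}\rceil$. We claim that there is a single map $\Psi$, from $\ell_0$-tuples of finite binary words to positive integers, such that
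$$\Psi(A^{\ell_0})\supseteq\{1,\dots,M_j\}\tag{14}$$
for every $j\ge1$ and every set $A$ of $\omega_j$ words of length less than $M_j$.

Choose the countably many values of $\Psi$ independently, each equal to $n$ with probability $1/(n(n+1))$. We have $\omega_j^{\ell_0}\ge\omega_jM_j^4$. A given $n\le M_j$ is therefore missed on a given $A$ with probability at most $\exp(-\omega_jM_j^2/2)$. There are at most $2^{M_j\omega_j}M_j\le e^{2M_j\omega_j}$ pairs $(A,n)$. Since $M_j\ge256^j$, the total probability of failure is at most $\sum_je^{-M_j}<1$. This proves the claim, and we fix such a $\Psi$.

Call $j$ *cheap* if $j\le5$ or $N_j-1\ge2^{j/2}$. For a cheap $j$, the function $\varphi_{\xi_j,n_j}$ can be described by $O(k)$ points and bits:

- If $j\le5$, send $\xi_j$ and write down $n_j$.
- Otherwise, consider the longest common prefixes of signatures from different $j$-blocks. They are the branching nodes of a binary tree with $N_j$ leaves, so there are $N_j-1\ge\omega_j$ of them, all of length less than $M_j$. Given $\xi_j$, each is specified by two points of $X$. By (14), $2\ell_0$ points specify $n_j$ through $\Psi$. Again $j$ need not be sent.

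For the remaining indices,
$$\sum_{j\text{ not cheap}}2^{-j}N_j\le\sum_{j\ge6}2\cdot2^{-j/2}<1.\tag{15}$$

**One correction suffices.** Let $\beta^0$ minimize $\langle\alpha,\beta_j\rangle$ over the cheap indices. For $j$ not cheap and a $j$-block $B$, let $\beta^{j,B}$ equal $\beta_j$ on $B$ and $\beta^0$ on $X\setminus B$. Since $\beta_j$ is constant on $B$, each of these functions on $X$ can be described by $O(k)$ points and bits.

Let $\beta$ minimize $\langle\alpha,\cdot\rangle$ among $\beta^0$ and all the $\beta^{j,B}$. These minima exist because $\{0,1\}^X$ is finite. Put $\gamma=\langle\alpha,\beta^0-\beta\rangle\ge0$.

For cheap $j$ we have $\langle\alpha,\beta^0-\beta_j\rangle\le0$. For the other indices,
$$\langle\alpha,\beta^0-\beta_j\rangle=\sum_B\langle\alpha,\beta^0-\beta^{j,B}\rangle\le N_j\gamma .$$
Multiplying by $2^{-j}$, summing and using (15), we get $\langle\alpha,\beta^0-u\rangle\le\gamma$. This is the inequality $\langle\alpha,\beta\rangle\le\langle\alpha,u\rangle$. ∎

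### 3.6 Exact compression

*Proof of Theorem 1.* As in Section 2, assume that $F$ is closed.

For $L_\infty$, let $\varepsilon^*=\min_{f\in F}L_\infty(f)$. For each example $z=(x,y)$ of the sample, put $I_z=[y-\varepsilon^*,y+\varepsilon^*]\cap[0,1]$. Consider the rule that returns $m$ copies of a minimizer in $F$ of the maximal error on $T$. When $T$ comes from the sample, that error is at most $\varepsilon^*$, so the fraction in (6) equals $1$. Proposition 3 gives a function $h$ with $L_\infty(h)\le\varepsilon^*$.

For $L_1$, let $f$, $a_x$ and $b_x$ be as in Section 2. Proposition 4, applied to the pairs $(x,b_x)$, gives $g^+$. Each pair it retains is either an example of $D$ or has the form $(x,1)$, in which case we retain any example at $x$. Two bits per retained example identify the pairs. The same argument after the reflection $v\mapsto1-v$ gives $g^-$. Thus (2) is achieved with size $O(d^2\log^3d)$.

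The decoder now knows the class $U$ defined by (3). Proposition 5, applied to $u_f$, gives a function $\beta$ satisfying (4). Its ordered list costs $O(k)$ examples and $O(k\log k)=O(d^2\log^3d)$ bits. The decoder outputs $h=g^-+\beta\,(g^+-g^-)$, which satisfies (1). ∎

The restriction to $[0,1]$ can be removed. For real labels and $F\subseteq\mathbb R^{\mathcal X}$, retain the examples with the smallest and largest labels, and clip $F$ to the interval between them. This increases neither the risks nor the pseudo-dimension. Then rescale that interval to $[0,1]$, or output a constant if it is a single point.

Finally, the mean absolute percentage error is the risk $L_1$ with weights $1/(N|y_i|)$ [8]. Since the decoder does not use the weights, the same scheme is exact for this criterion on every sample with nonzero labels.

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

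[2] I. Attias, S. Hanneke, A. Kontorovich, and M. Sadigurschi. Agnostic sample compression schemes for regression. *ICML*, 2024. arXiv:1810.01864.

[3] I. Attias, S. Hanneke, and A. Ramaswami. Sample compression scheme reductions. arXiv:2410.13012, 2024.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

[5] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

[6] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 8(4), 2020.

[7] O. David, S. Moran, and A. Yehudayoff. On statistical learning via the lens of compression. arXiv:1610.03592, 2016.

[8] A. de Myttenaere, B. Le Grand, and F. Rossi. Consistance de la minimisation du risque empirique pour l'optimisation de l'erreur relative moyenne. arXiv preprint, 2015.

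[9] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[10] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1), 2010.

[11] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

[12] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.
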